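# Sharp inertia thresholds for least-norm selection in regularized fixed point iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maingé proved that his regularized inertial iteration for demicontractive mappings converges to the least-norm point of the solution set $S$, for monotone parameter sequences with inertia bounded by some $\theta<1/3$. We determine which points can be strong limits for general $\theta<1$, when the operators and the relaxation parameter range over all that his theorem allows. The threshold for $\theta$ is $1$, $1/2$ or $1/3$, according as the affine hull of $S$ has algebraic codimension $0$, $1$ or at least $2$. In codimension one we assume that $S$ has nonempty relative interior, and we show that this cannot be dropped. Up to the threshold, every strongly convergent orbit has the least-norm limit. Above it we describe all possible limits; for bounded $S$ they fill $S$. For each $\theta\in(1/3,1)$ we also construct a single nonexpansive map of $\mathbb R^3$ for which an open set of initial data converges to the fixed point of *largest* norm, for every sufficiently small non-increasing admissible regularization sequence.

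*Keywords:* Demicontractive; Inertial extrapolation; Tikhonov regularization; Least-norm solution; Codimension; Counterexample

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space with norm $|\cdot|$ and closed unit ball $\mathbb B$. Let $S\subset\mathcal H$ be nonempty, closed and convex, and let $q:=P_S(0)$ be its point of least norm. For $k\in[0,1)$, a map $T:\mathcal H\to\mathcal H$ is:

(i) *$k$-demicontractive* if $\langle x-Tx,x-s\rangle\ge\frac{1-k}2|x-Tx|^2$ for all $x\in\mathcal H$ and $s\in\operatorname{Fix}(T)$;

(ii) *$k$-strictly pseudocontractive* if $\langle (I-T)x-(I-T)y,x-y\rangle\ge\frac{1-k}2|(I-T)x-(I-T)y|^2$ for all $x,y$.

For $k=0$ these are the quasi-nonexpansive and the nonexpansive maps. Maingé [8] introduced the scheme

$$x_{n+1}=(1-w)v_n+w\mathcal T_nv_n,\qquad v_n=(1-\alpha_n)x_n+\theta_n(x_n-x_{n-1}),\qquad n\ge1. \tag{1.1}$$

Given $\theta\in[0,1)$, we call $(x_n)$ a *$\theta$-orbit* if it satisfies (1.1) with data such that:

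- **(C1)** all $\mathcal T_n$ are $k$-demicontractive for one $k\in[0,1)$;
- **(C2)** $S\subset\operatorname{Fix}(\mathcal T_n)$ for all $n$;
- **(C3)** if $n_j\uparrow\infty$, $\xi_j\rightharpoonup\xi$ and $\xi_j-\mathcal T_{n_j}\xi_j\to0$, then $\xi\in S$;
- **(H1)** $\alpha_n\in[0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(H2)** $0<w<(1-k)/2$;
- **(H3)** $0\le\theta_n\le\theta$.

By [8, Theorem 3.4], every $\theta$-orbit converges strongly to $q$ if $\theta<1/3$, $(\alpha_n)$ is non-increasing and $(\theta_n)$ is non-decreasing. This gives two things: the iterates converge, and the regularization selects their limit. Our subject is how far the second conclusion extends. If an orbit with larger inertia converges strongly, must its limit be $q$?

The closest earlier work is of three kinds.

1. The bound $1/3$ comes from Alvarez and Attouch [1]. Trade-offs between inertia and relaxation were obtained in [2,4,10], and inertial methods of Halpern type were developed further in [12]. The scalar examples of [10] and the rotation experiments of [4] concern loss of convergence.
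2. Sulaver [13] gives examples in which a viscosity iteration without inertia has the wrong limit, because a resolvent or relaxation parameter vanishes. In these examples (C3) fails and the limit is not a solution.
3. For gradient descent on nonconvex losses, oscillations at the edge of stability produce a slow drift [5], which can increase the norm of the solution found [9]. This mechanism suggested the construction in Section 5.

We know of no earlier description of the limits of (1.1) beyond $1/3$. To state ours, let $L_\theta(S)$ be the set of limits of strongly convergent $\theta$-orbits. Put

$$Y:=\operatorname{span}(S-S),\qquad \operatorname{codim}S:=\dim(\mathcal H/Y),$$

where no closure is taken. Relative interior means interior in the affine hull. With $S_\infty$ the recession cone of $S$, put

$$S_+:=\{p\in S:\ \langle p,a\rangle\ge0\ \text{ for all }a\in S_\infty\}.$$

Thus $S_+=S$ when $S$ is bounded. Theorems 3.3 and 4.3 give the following classification in every real Hilbert space.

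| Solution set | $L_\theta(S)=\{q\}$ | $L_\theta(S)=S_+$ |
|---|---|---|
| $\operatorname{codim}S=0$ | all $\theta<1$ | |
| $\operatorname{codim}S=1$, nonempty relative interior | $\theta\le1/2$ | $\theta>1/2$ |
| $2\le\operatorname{codim}S\le\infty$ | $\theta\le1/3$ | $\theta>1/3$ |

In finite dimension the table covers every $S$. The first row needs no interior point: it applies to translates of the nonnegative part of the unit ball of $\ell^2$. The Hilbert cube belongs to the last row, although its span is dense. In the second row, Proposition 4.4 shows that the interior assumption is needed.

We also treat a single operator. For one strict pseudocontraction, the threshold in the second row rises to $1$ (Theorem 3.3), whereas for one quasi-nonexpansive map it remains $1/2$ (Remark 4.1). If $\theta>1/3$ and $S$ is a bounded subset of a closed linear subspace of codimension two, one nonexpansive map can make any prescribed $p\in S\setminus\{q\}$ attract an open set of initial data, for all small non-increasing $(\alpha_n)$ satisfying (H1) (Theorem 5.1).

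## 2. Preliminaries

For $p\in S$ we write

$$S_p:=(S-p)\cap\mathbb B,\qquad h(r):=\sup_{s\in S}\langle r,s-p\rangle\in[0,\infty].$$

The function $h$ is sublinear.

**Lemma 2.1.** *Let $p\in S$ and $D:=S_p-S_p$.*

(i) *If $\operatorname{codim}S<\infty$, then $Y$ is closed and $\delta\mathbb B\cap Y\subset D$ for some $\delta>0$.*

(ii) *If $\operatorname{codim}S=\infty$, then for any numbers $\varepsilon_j>0$ there is an orthonormal sequence $(e_j)$ with $\sup_{s\in S_p}|\langle e_j,s\rangle|\le\varepsilon_j$.*

**Proof.** The set $D$ is convex, symmetric and weakly compact, and $Y=\bigcup_n nD$.

(i) Let $F$ be an algebraic complement of $Y$. The set $D+(\mathbb B\cap F)$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains some $\delta\mathbb B$. Hence $\delta\mathbb B\cap Y\subset D$, and the projection onto $F$ along $Y$ is bounded.

(ii) Let $F$ be the span of the vectors already chosen. The closed convex set $D+F$ lies in the proper subspace $Y+F$, so it misses some $x$ with $|x|<\varepsilon_j$. Separation gives a unit vector $e_j$ with $\langle e_j,\cdot\rangle\le\varepsilon_j$ on $D+F$. This forces $e_j\perp F$ and gives the bound. □

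For a sequence $(x_n)$, with $v_n$ as in (1.1), set

$$d_n:=x_{n+1}-x_n,\qquad r_n:=v_n-x_{n+1},\qquad g_n:=\theta_nd_{n-1}-d_n=r_n+\alpha_nx_n .$$

Until the end of Section 3, $(x_n)$ is a $\theta$-orbit converging strongly to $p$. Then $v_n\to p$ and $v_n-\mathcal T_nv_n=r_n/w\to0$, so $p\in S$ by (C3). Conditions (C1), (C2) and (H2) give

$$h(r_n)+\eta|r_n|^2\le\langle r_n,x_{n+1}-p\rangle \tag{2.1}$$

with $\eta:=\min\{1,\frac{1-k}{2w}-1\}>0$.

Let $J$ be a finite interval of indices with first element $m\ge1$. In this section and the next, unmarked sums run over $J$, and $C$ denotes constants independent of $J$. Put

$$\rho:=\sup_{n\ge m}\big(|x_{n-1}-p|+\alpha_n\big),\qquad A:=\sum\alpha_n,\qquad Q:=\sum|d_n|^2,\qquad M:=\rho+A+Q.$$

Note that $\rho\to0$ as $m\to\infty$. For any orthogonal projection $P$ we have $|Pd_n|\le\theta|Pd_{n-1}|+|Pg_n|$. Therefore

$$\sum|Pd_n|^l\le C\Big(\rho^l+\sum|Pg_n|^l\Big),\qquad l=1,2. \tag{2.2}$$

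We use the weights of Attouch and Cabot [2],

$$t_n:=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots\in\big[1,\tfrac1{1-\theta}\big].$$

**Lemma 2.2.** *The limit $p$ belongs to $S_+$. With $\kappa:=\frac{3\theta-1}{2(1-\theta)}$, we have*

$$\Big|\sum t_nr_n+\Big(\sum t_n\alpha_n\Big)p\Big|\le C\rho(1+A), \tag{2.3}$$

$$\sum t_nh(r_n)\le C\rho(1+A)+\kappa Q, \tag{2.4}$$

$$A\,|p-q|^2\le C\rho(1+A)+\kappa Q. \tag{2.5}$$

**Proof.** Let $b_n:=\theta_nt_n\le\theta/(1-\theta)$, so that $t_n=1+b_{n+1}$. Define

$$y_n:=x_n+b_nd_{n-1},\qquad E_n:=\tfrac12|x_n-p|^2+b_n\langle d_{n-1},x_n-p\rangle .$$

Direct expansion gives

$$t_ng_n=y_n-y_{n+1},\qquad t_n\langle g_n,x_{n+1}-p\rangle=E_n-E_{n+1}+b_n\langle d_{n-1},d_n\rangle-\tfrac12|d_n|^2 .$$

Summing the first identity proves (2.3). By Young's inequality, the sum of the second is at most $C\rho^2+\kappa Q$. Since $r_n=g_n-\alpha_nx_n$, (2.4) follows from (2.1).

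Take the inner product of the vector in (2.3) with $q-p$. The inequalities $\langle r_n,q-p\rangle\le h(r_n)$ and $\langle p,p-q\rangle\ge|p-q|^2$ then give (2.5).

Finally, let $a\in S_\infty$. Since $h(r_n)<\infty$, we have $\langle r_n,a\rangle\le0$. Applying (2.3) with $1\le A\le2$ and $m\to\infty$ gives $\langle p,a\rangle\ge0$. □

## 3. Selection results

By (2.5), a wrong limit requires $Q$ to be at least a fixed multiple of $A$ on late intervals with $A$ bounded away from zero. We exclude this by proving $Q\le CM^2$. The first lemma handles the motion parallel to $S$, using the sign-averaging argument behind Orlicz's theorem [11].

**Lemma 3.1.** *If $\operatorname{codim}S<\infty$, then $\sum|P_Yd_n|^2\le CM^2$. If $S$ also has nonempty relative interior, then*

$$\sum\big(|P_Yr_n|+|P_Yd_n|\big)\le CM. \tag{3.1}$$

**Proof.** By Lemma 2.2, both $|\sum t_nr_n|$ and $\sum t_nh(r_n)$ are at most $CM$. For $s\in S_p$ we have $|\langle r_n,s\rangle|\le2h(r_n)-\langle r_n,s\rangle$. Multiply by $t_n\geq1$ and sum. Lemma 2.1(i) then yields

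$$\sum|\langle r_n,e\rangle|\le CM\qquad\text{for every unit vector }e\in Y.$$

Hence $|\sum\pm P_Yr_n|\le CM$ for every choice of signs. Averaging the square over all choices gives $\sum|P_Yr_n|^2\le CM^2$. Since $\sum\alpha_n^2\le A^2$, the first assertion follows from (2.2).

If $s_0+(\delta\mathbb B\cap Y)\subset S$, then $\delta|P_Yr_n|\le h(r_n)-\langle r_n,s_0-p\rangle$. Summing with the weights $t_n$ and using (2.2) gives (3.1). □

**Lemma 3.2.** *Suppose that $\operatorname{codim}S=1$ and $S$ has nonempty relative interior. Let $\nu$ be a unit normal to $Y$. Assume either that $\theta\le1/2$, or that all $\mathcal T_n$ equal one $k$-strictly pseudocontractive map $T$. Then $\sum\langle d_n,\nu\rangle^2\le CM^2$.*

**Proof.** Put $u_n:=\langle x_n-p,\nu\rangle$ and $\Delta_n:=u_{n+1}-u_n$.

(1) *Assume $\theta\le1/2$.* Let $\gamma_n:=\langle g_n,\nu\rangle=\theta_n\Delta_{n-1}-\Delta_n$. On $J$ we have $|g_n-r_n|\le C\alpha_n$ and $|g_n|+|r_n|\le C\rho$. So (2.1) implies

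$$\gamma_nu_{n+1}\ge\eta\gamma_n^2-e_n,\qquad e_n:=C\rho\big(|P_Yr_n|+\alpha_n\big). \tag{3.2}$$

By (3.1), $\sum e_n\le CM^2$. We claim that $N_n:=\max\{|u_n|,|u_n+\Delta_{n-1}|\}$ satisfies

$$N_{n+1}^2-N_n^2+\eta^2\gamma_n^2\le6e_n+4|\Delta_n|\sqrt{2e_n/\eta}. \tag{3.3}$$

By symmetry we may assume $\gamma_n\ge0$. We have

$$u_{n+1}=(u_n+\theta_n\Delta_{n-1})-\gamma_n,\qquad u_{n+1}+\Delta_n=(u_n+2\theta_n\Delta_{n-1})-2\gamma_n .$$

Both expressions in parentheses lie in $[-N_n,N_n]$, because $2\theta_n\le1$.

If $u_{n+1}\ge\eta\gamma_n/2$, then $u_{n+1}+\Delta_n=2u_{n+1}-u_n\ge-N_n+\eta\gamma_n$. Hence $N_{n+1}\le N_n-\eta\gamma_n$, and (3.3) holds.

If $u_{n+1}<\eta\gamma_n/2$, then (3.2) gives $\eta\gamma_n^2\le2e_n$ and $\gamma_n|u_{n+1}|\le e_n$. Since $N_{n+1}\le N_n+2\gamma_n$,

$$N_{n+1}^2-N_n^2\le4\gamma_nN_{n+1}\le4\gamma_n\big(|u_{n+1}|+|\Delta_n|\big),$$

and (3.3) holds again.

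Summing (3.3) and using (2.2) and the Cauchy–Schwarz inequality, we obtain

$$\sum\Delta_n^2\le CM^2+CM\Big(\sum\Delta_n^2\Big)^{1/2}.$$

This proves the assertion.

(2) *Assume $\mathcal T_n=T$ is $k$-strictly pseudocontractive.* The map $G:=w(I-T)$ is monotone and $1$-Lipschitz, and $Gp=0$. Thus

$$f_n(u):=\int_0^u\big\langle G\big(p+P_Y(v_n-p)+s\nu\big),\nu\big\rangle\,ds$$

is convex with $1$-Lipschitz derivative. With $\bar u_n:=\langle v_n-p,\nu\rangle$ we have $u_{n+1}=\bar u_n-f_n'(\bar u_n)$. The descent lemma and convexity give

$$f_n(u_{n+1})+\tfrac12\Delta_n^2\le f_n(u_n)+\tfrac12(\bar u_n-u_n)^2\le f_n(u_n)+\tfrac{\theta^2}2\Delta_{n-1}^2+C\rho\alpha_n .$$

For $n\in J$ and $|u|\le\rho$ we have $|f_n(u)|\le C\rho^2$ and

$$|f_{n+1}(u)-f_n(u)|\le\rho\,|P_Y(v_{n+1}-v_n)|=\rho\,|P_Y(d_{n+1}+r_{n+1}-r_n)|.$$

Summation and (3.1) yield $(1-\theta^2)\sum\Delta_n^2\le C\rho M\le CM^2$. □

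**Theorem 3.3.** *A strongly convergent $\theta$-orbit has limit $P_S(0)$ in each of the following cases:*

(a) *$\theta\le1/3$;*

(b) *$\operatorname{codim}S=0$;*

(c) *$\operatorname{codim}S=1$, $S$ has nonempty relative interior, and $\theta\le1/2$;*

(d) *$\operatorname{codim}S=1$, $S$ has nonempty relative interior, and all $\mathcal T_n$ equal one $k$-strictly pseudocontractive map, with $k$ as in* (H2).

*In cases* (a)–(c), *$L_\theta(S)=\{P_S(0)\}$.*

**Proof.** In case (a) we have $\kappa\le0$. Apply (2.5) with $1\le A\le2$ and let $m\to\infty$.

In the other cases we may assume $\kappa>0$. Lemmas 3.1 and 3.2 provide $C_0>0$ such that $Q\le C_0M^2$ for every $J$. Fix $0<\tau\le1/(25C_0)$. Take $m$ so large that $\rho\le\tau$ and $|d_n|^2\le\tau$ for all $n\ge m$.

Build $J$ from $m$, one index at a time, and stop when $A\ge\tau$. Throughout, $A\le2\tau$. If $Q\le\tau$ before an index is added, then $Q\le2\tau$ and $M\le5\tau$ afterwards, so in fact

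$$Q\le25C_0\tau^2\le\tau .$$

By induction this bound holds for the final interval. Insert it in (2.5) and let $m\to\infty$. This gives $|p-q|^2\le25\kappa C_0\tau$, and letting $\tau\to0$ gives $p=q$.

Finally, $q\in L_\theta(S)$ always holds, by Maingé's theorem with $\mathcal T_n=P_S$ and $\theta_n=0$. □

## 4. Orbits with a prescribed limit

From now on $\theta_n\equiv\theta>0$ and $t:=1/(1-\theta)$. We first show that (2.1) is the only constraint on the tail of a convergent orbit.

**Lemma 4.1.** *Assume* (H1). *Let $x_n\to p\in S$, and suppose that* (2.1) *holds for some $\eta>0$ and all large $n$. Then $(x_n)$ eventually coincides with a $\theta$-orbit for which $k=0$ and every $\mathcal T_n$ is nonexpansive.*

**Proof.** Put $w:=1/(2+2\eta)$ and $v_n':=v_n-r_n/w$. Inequality (2.1) says that $|v_n'-s|\le|v_n-s|$ for all $s\in S$. So the map that fixes $S$ pointwise and sends $v_n$ to $v_n'$ is nonexpansive.

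By the Kirszbraun–Valentine theorem [14], a nonexpansive map from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$. Let $\mathcal T_n$ be such an extension followed by the projection onto $S+|v_n'-p|\mathbb B$. Then (1.1), (C1) and (C2) hold. Since $v_n'\to p$ and $S$ is weakly closed, (C3) holds too.

For the finitely many remaining indices, take $\mathcal T_n=I$ and solve (1.1) backwards for $x_{n-1}$. □

For a sequence $(U_n)$ write $G_n:=\theta(U_n-U_{n-1})-(U_{n+1}-U_n)$. We regard $\mathbb C$ as the Euclidean plane.

**Lemma 4.2.** *Let $\mathbb E=\mathbb C$ and $\theta>1/3$, or let $\mathbb E=\mathbb R$ and $\theta>1/2$. Then there is a bounded sequence $(U_n)$ in $\mathbb E$ with $\inf_n\langle G_n,U_{n+1}\rangle>0$.*

**Proof.** In the first case take $U_n=e^{in\omega}$. Then $G_n=\Gamma U_{n+1}$, where

$$\Gamma:=(1+\theta)e^{-i\omega}-\theta e^{-2i\omega}-1,\qquad \operatorname{Re}\Gamma=(1-\cos\omega)(2\theta\cos\omega+\theta-1). \tag{4.1}$$

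Fix $\omega\in(0,\pi/2)$ so small that $\operatorname{Re}\Gamma>0$.

In the second case choose an integer $\ell\ge2$ and $\varepsilon\in(0,1/2)$ with $\theta(1-2^{1-\ell}-2\varepsilon)>1/2$. Put $U_j:=1-2^{-j}-\varepsilon$ for $0\le j<\ell$, and extend by $U_{j+\ell}=-U_j$. Then $U_1,\dots,U_\ell>0$. We have $G_0>0$ by the choice of $\ell$ and $\varepsilon$, and $G_j=(\theta-\frac12)2^{-j}>0$ for $1\le j\le\ell-2$. Also $G_{\ell-1}>0$, since $U_\ell<U_{\ell-1}$. The sequence $(G_jU_{j+1})$ is therefore positive and periodic. □

**Theorem 4.3.** *Suppose that $\operatorname{codim}S\ge2$ and $\theta\in(1/3,1)$, or that $\operatorname{codim}S\ge1$ and $\theta\in(1/2,1)$. Then $L_\theta(S)=S_+$. More precisely, for every $p\in S_+$ and every $(\alpha_n)$ satisfying* (H1), *there is a $\theta$-orbit converging strongly to $p$, with $\theta_n\equiv\theta$, nonexpansive $\mathcal T_n$ and some $w\in(0,1/2)$.*

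**Proof.** Lemma 2.2 gives $L_\theta(S)\subset S_+$. Fix $p\in S_+$, and take $\mathbb E$ and $(U_n)$ from Lemma 4.2, scaled so that $|U_n|\le1/4$.

(1) *Directions of oscillation.* There are linear isometries $I_n:\mathbb E\to\mathcal H$ such that

$$\|I_{n+1}-I_n\|\to0,\qquad \sup_{s\in S_p}|I_n^*s|\le4^{-n-1}. \tag{4.2}$$

In finite codimension, take a fixed isometry into $Y^\perp$. In infinite codimension, Lemma 2.1(ii) provides isometries $J_j$ with mutually orthogonal ranges and with $\sup_{S_p}|J_j^*s|$ as small as desired. For $j^2\le n\le(j+1)^2$ put

$$I_n:=(\cos\varphi_n)J_j+(\sin\varphi_n)J_{j+1},\qquad \varphi_n:=\frac\pi2\,\frac{n-j^2}{2j+1}.$$

(2) *The sequence.* The convex cone $\{h<\infty\}$ has polar $S_\infty$ [3, Chapter 6]. By the bipolar theorem its closure contains $-p$. Repeating the terms of an approximating sequence often enough, we obtain $p_n\to p$ with $h(-p_n)<\infty$ and $\alpha_nh(-p_n)\to0$.

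For amplitudes $\sigma_n\in(0,1]$, to be chosen below, set

$$u_n:=\sigma_nI_nU_n,\qquad \gamma_n:=(1-\alpha_n)u_n+\theta(u_n-u_{n-1})-u_{n+1},\qquad a_n:=P_{S-p}(\gamma_n).$$

Since $|\gamma_n|\le1$, we have $a_n\in S_p$. The characterization of the projection and (4.2) give

$$|a_n|^2+h(\gamma_n-a_n)=\langle\gamma_n,a_n\rangle\le4^{-n}.$$

Define $\zeta_0=\zeta_1=0$ and

$$\zeta_{n+1}:=(1-\alpha_n)\zeta_n+\theta(\zeta_n-\zeta_{n-1})+e_n,\qquad e_n:=\alpha_n(p_n-p)+a_n .$$

For $x_n:=p+\zeta_n+u_n$ we then have

$$r_n=\gamma_n-a_n-\alpha_np_n,\qquad h(r_n)\le4^{-n}+\alpha_nh(-p_n). \tag{4.3}$$

(3) *A bound on $\zeta_n$ independent of the amplitudes.* Put $\Delta_n:=\zeta_n-\zeta_{n-1}$ and $y_n:=\zeta_n+\theta t\Delta_n$. Then

$$\Delta_{n+1}=\theta\Delta_n+e_n-\alpha_n\zeta_n,\qquad y_{n+1}=y_n+t(e_n-\alpha_n\zeta_n).$$

Substitute $\zeta_n=y_n-\theta t\Delta_n$. Once $\alpha_n$ is small in terms of $\theta$, the quantity $W_n:=2|y_n|+|\Delta_n|$ satisfies

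$$W_{n+1}\le(1-\alpha_n/2)W_n+(2t+1)\big(\alpha_n|p_n-p|+2^{-n}\big).$$

The finitely many earlier $W_n$ are bounded independently of $(\sigma_n)$. Iterating and using (H1), we find a null sequence $(\bar\zeta_n)$, independent of $(\sigma_n)$, with $|\zeta_n|\le\bar\zeta_n$.

(4) *The amplitudes.* Put $\sigma_0:=1$ and

$$\varepsilon_n:=\bar\zeta_{n+1}+\alpha_n+2^{-n}+\sqrt{\alpha_nh(-p_n)},\qquad \sigma_n:=\min\Big\{1,\ \frac1n\sum_{j=1}^n\sup_{l\ge j}\sqrt{\varepsilon_l}\Big\}.$$

Then $\sigma_n\to0$, $\sigma_{n+1}/\sigma_n\to1$ and $\varepsilon_n=o(\sigma_n)$. By (4.2) and (4.3),

$$r_n=\sigma_n\big(I_nG_n+o(1)\big),\qquad x_{n+1}-p=\sigma_n\big(I_nU_{n+1}+o(1)\big),\qquad h(r_n)=o(\sigma_n^2).$$

Thus $x_n\to p$. By Lemma 4.2, (2.1) holds for some $\eta>0$ and all large $n$. Lemma 4.1 completes the proof. □

**Remark 4.1.** In codimension one, with $\theta>1/2$, a single quasi-nonexpansive map suffices. Here $a_n=0$ and $U_n\ne0$. Decreasing the $\sigma_n$ successively by factors tending to $1$, we can make the $v_n$ pairwise distinct. Put $Tv_n:=v_n'$ for large $n$, with $v_n'$ as in Lemma 4.1, and put $T:=P_S$ elsewhere. Since $r_n\ne0$ for large $n$, the map $T$ is quasi-nonexpansive with $\operatorname{Fix}(T)=S$.

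If $\xi_j-T\xi_j\to0$, then each of these $v_n$ occurs only finitely often among the $\xi_j$. Hence $\operatorname{dist}(T\xi_j,S)\to0$, and (C3) holds. A tail of $(x_n)$ is thus a $\theta$-orbit of $T$. So Theorem 3.3(d) does not extend to quasi-nonexpansive maps.

The next example rests on the unboundedness of triangular truncation of matrices on $\ell^2$ (see [7]).

**Proposition 4.4.** *For every $\theta\in(1/3,1)$ there is a bounded closed convex set $S\subset\ell^2\times\mathbb R$ with $\operatorname{codim}S=1$ and $L_\theta(S)\ne\{P_S(0)\}$.*

**Proof.** Take $\omega$ and $\Gamma$ from (4.1), and let $U_n:=\cos n\omega$. Then

$$G_nU_{n+1}=\tfrac12\operatorname{Re}\Gamma-\beta_n,\qquad \beta_n:=-\tfrac12\operatorname{Re}\big(\Gamma e^{2i(n+1)\omega}\big).$$

We have $|\beta_n|\le2$, and $(\beta_n)$ has bounded partial sums.

Index $\ell^2$ by $j\ge2$. Define a symmetric matrix by $K_{nj}:=(\beta_n-\beta_j)/(j-n)$ for $j\neq n$, and $K_{nn}:=0$. Hilbert's inequality [6] states that the matrix $(1/(j-n))$ with zero diagonal has norm at most $\pi$. Hence $\|K\|\le4\pi$, and $(I+K/(8\pi))^{1/2}$ is invertible. Let $f_j$ be its columns.

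The cone $\Sigma:=\{z:\langle f_j,z\rangle\le0\text{ for all }j\}$ is an isomorphic image of the nonpositive cone, so it spans $\ell^2$. Let $-p$ be a nonzero point of $(\Sigma\cap\mathbb B)\times\{0\}$, and put

$$S:=p+(\Sigma\cap\mathbb B)\times\{0\}.$$

Then $\operatorname{codim}S=1$, $p\in S$ and $P_S(0)=0\ne p$.

Set $c_j:=1/(\sqrt j\log j)$ and $z_n:=t\sum_j\theta^{\max\{n-j,0\}}c_jf_j$. Since $(c_j)\in\ell^2$, we have $z_n\to0$. Comparing coefficients gives

$$\theta(z_n-z_{n-1})-(z_{n+1}-z_n)=c_nf_n .$$

The terms with $j\le n$ contribute $O(c_n)$ to $\langle f_n,z_{n+1}\rangle$. For the other terms,

$$\sum_{j>n}\frac{c_j}{j-n}\sim c_n\log n,\qquad \sum_{j>n}\frac{c_j\beta_j}{j-n}=O(c_n).$$

The first relation follows by splitting the sum at $j-n=n/\log n$ and at $j=2n$. The second follows by Abel summation. With $\sigma_n:=\big(t/(8\pi n\log n)\big)^{1/2}$ we conclude that

$$\langle c_nf_n,z_{n+1}\rangle=\sigma_n^2\big(\beta_n+o(1)\big).$$

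Let $x_n:=p+(z_n,\sigma_nU_n)$, so that $x_n\to p$ and $g_n=\big(c_nf_n,\sigma_n(G_n+o(1))\big)$. Then

$$h(g_n)=0,\qquad |g_n|=O(\sigma_n),\qquad \langle g_n,x_{n+1}-p\rangle=\sigma_n^2\big(\tfrac12\operatorname{Re}\Gamma+o(1)\big).$$

Take $\alpha_n:=1/(n\log n\log\log n)$ for large $n$. Then (H1) holds and $r_n-g_n=o(\sigma_n^2)$. Since $h$ is Lipschitz, (2.1) holds eventually for some $\eta>0$. Lemma 4.1 gives $p\in L_\theta(S)$. □

## 5. Application to a single nonexpansive mapping

The operators of Section 4 are fitted to one orbit. In the next theorem the operator is fixed before the initial points and the regularization sequence are chosen.

**Theorem 5.1.** *Let $\mathcal H=\mathcal H_0\times\mathbb R^2$, and let $S\subset\mathcal H_0\times\{0\}$ be bounded, closed and convex. Let $p\in S\setminus\{P_S(0)\}$ and $\theta\in(1/3,1)$. Then there exist:*

- *a nonexpansive map $T:\mathcal H\to\mathcal H$ with $\operatorname{Fix}(T)=S$;*
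- *numbers $w\in(0,1/2)$ and $\bar\alpha>0$;*
- *an open set $\Omega\subset\mathcal H^2$ containing $(x,x)$ for every $x\notin\mathcal H_0\times\{0\}$,*

*with the following property. For every $(x_0,x_1)\in\Omega$ and every non-increasing $(\alpha_n)\subset[0,\bar\alpha]$ satisfying* (H1), *the sequence* (1.1) *with $\mathcal T_n\equiv T$ and $\theta_n\equiv\theta$ converges strongly to $p$.*

**Proof.** After rescaling, $S-p\subset\mathbb B$. We view $S$ as a subset of $\mathcal H_0$, write points of $\mathcal H$ as $(p+z,u)$ with $u\in\mathbb C$, and put $P:=P_{S-p}$.

(1) *The operator.* With $\omega$ and $\Gamma$ as in (4.1), set

$$m_0:=\frac1{1+\Gamma},\qquad \lambda:=e^{i\omega},\qquad \lambda':=\frac{\theta m_0}\lambda,\qquad c_1:=\frac{\lambda}{m_0(\lambda-\lambda')},\qquad \mu':=\frac{|c_1|}{c_1}.$$

Since $\operatorname{Re}\Gamma>0$, we have $|m_0-\frac12|<\frac12$, and so $|\lambda'|<1$. The numbers $\lambda,\lambda'$ are the roots of $X^2=m_0((1+\theta)X-\theta)$. Fix $w<1/2$ so close to $1/2$ that $\mu:=(m_0-1+w)/w$ satisfies $|\mu|<1$.

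Let $\hat u:=u/\max\{1,|u|\}$, $a(u):=|\hat u|^2$ and $\chi(z):=\min\{1,|z|\}$. For small $\varepsilon>0$ define

$$F(z,u):=z-(1-a(u))Pz,$$

$$T(p+z,u):=\Big(p+z-\varepsilon F(z,u),\ \ \mu u+\varepsilon\mu'\big(\chi(z)\hat u-a(u)u\big)\Big).$$

Consider two points $(p+z,u)$ and $(p+z',u')$ with $b:=|\hat u|\ge|\hat u'|$. Put $d_z:=|z-z'|$ and $d_u:=|u-u'|$. We have $|a(u)-a(u')|\le2bd_u$, and $u\mapsto a(u)u$ is $3$-Lipschitz. So the two components of $T$ change by at most

$$(1-\varepsilon b^2)d_z+2\varepsilon bd_u\qquad\text{and}\qquad(|\mu|+4\varepsilon)d_u+\varepsilon bd_z .$$

The sum of their squares, minus $d_z^2+d_u^2$, is at most

$$-(\varepsilon-\varepsilon^2)(bd_z)^2+6\varepsilon(bd_z)d_u-\big(1-|\mu|^2-O(\varepsilon)\big)d_u^2 .$$

This quadratic form is nonpositive for small $\varepsilon$, so $T$ is nonexpansive. The second component of $T$ has modulus at most $(|\mu|+\varepsilon)|u|$. A fixed point therefore has $u=0$, and then $z=Pz$. Thus $\operatorname{Fix}(T)=S$.

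Write $x_n=(p+z_n,u_n)$ and $v_n=(p+\bar z_n,\bar u_n)$. Let $a_n,\chi_n,F_n$ be the values of $a,\chi,F$ at $(\bar z_n,\bar u_n)$.

(2) *The transversal motion.* We have $u_{n+1}=(m_0+w\varepsilon\mu'\psi_n)\bar u_n$, where

$$\psi_n:=\frac{\chi_n}{\max\{1,|\bar u_n|\}}-a_n\in[-1,1].$$

Put $X_n:=u_n-\lambda'u_{n-1}$ and $X_n':=u_n-\lambda u_{n-1}$. Then

$$X_{n+1}=\lambda X_n+\pi_n,\qquad X_{n+1}'=\lambda'X_n'+\pi_n,\qquad \pi_n:=w\varepsilon\mu'\psi_n\bar u_n-m_0\alpha_nu_n,$$

and $\bar u_n=\lambda c_1X_n+O(|X_n'|+\alpha_n|X_n|)$. Define

$$R^*:=1+\frac{|1-\lambda|}{|1-\lambda'|},\qquad \Omega:=\{(x_0,x_1):|X_1'|<R^*|X_1|\}.$$

This open set contains every pair with $u_0=u_1\ne0$.

Let $R_n:=|X_n'/X_n|$ and $\delta:=w\varepsilon|c_1|$. As long as $R_n\le R^*$,

$$\pi_n=\lambda X_n\big(\delta\psi_n(1+O(R_n))+O(\alpha_n)\big),$$

with constants depending only on $\theta$ and $\omega$. Hence $R_{n+1}\le(|\lambda'|R_n+\varepsilon')/(1-\varepsilon')$, where $\varepsilon'=O(\varepsilon+\bar\alpha)$. If $\varepsilon$ and $\bar\alpha$ are small, induction gives $X_n\ne0$ and $R_n\le R^*$ for all $n$, and $\limsup R_n=O(\varepsilon+\bar\alpha)$.

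Decrease $\varepsilon$ and $\bar\alpha$ further if necessary. Then, for all large $n$, the ratio $|\bar u_n|/|X_n|$ lies between two positive constants, and $\ell_n:=\log|X_n|$ satisfies

$$|\ell_{n+1}-\ell_n-\delta\psi_n|\le\tfrac\delta2|\psi_n|+C\alpha_n . \tag{5.1}$$

(3) *The motion in $\mathcal H_0$.* We have $F_n=(1-a_n)(\bar z_n-P\bar z_n)+a_n\bar z_n$ and $0\in S-p\subset\mathbb B$. The characterization of $P$ gives, for $s\in S-p$,

$$\langle F_n,\bar z_n\rangle\ge\max\big\{|F_n|^2,\ a_n|\bar z_n|^2,\ |\bar z_n|^2-|\bar z_n|\big\},\qquad \langle F_n,s\rangle\le\langle F_n,\bar z_n\rangle+a_n|\bar z_n|. \tag{5.2}$$

Put $\tau:=w\varepsilon$, $\beta_n:=-\alpha_n(p+z_n)$, $\Delta_n:=z_n-z_{n-1}$ and $y_n:=z_n+\theta t\Delta_n$. Then $\bar z_n=z_n+\theta\Delta_n+\beta_n$ and

$$\Delta_{n+1}=\theta\Delta_n+\beta_n-\tau F_n,\qquad y_{n+1}=y_n+t(\beta_n-\tau F_n). \tag{5.3}$$

For $V_n:=|y_n|^2+|\Delta_n|^2$ this gives

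$$V_{n+1}-V_n=-(1-\theta^2)|\Delta_n|^2+2\langle ty_n+\theta\Delta_n,\beta_n-\tau F_n\rangle+(1+t^2)|\beta_n-\tau F_n|^2 .$$

Here $ty_n+\theta\Delta_n=t\bar z_n+O(|\Delta_n|+|\beta_n|)$. If $\varepsilon$ is small in terms of $\theta$, Young's inequality and (5.2) yield

$$V_{n+1}-V_n+\tau\langle F_n,\bar z_n\rangle+\tfrac{1-\theta^2}2|\Delta_n|^2\le C|\beta_n|\big(|\bar z_n|+|\beta_n|\big). \tag{5.4}$$

The numbers $\varepsilon$ and $\bar\alpha$ are now fixed. From here on, the positive constants $c,C$ may depend on the orbit.

We have $V_n\le C(|\bar z_n|^2+|\Delta_n|^2+|\beta_n|^2)$ and $|\beta_n|\le C\alpha_n(1+\sqrt{V_n})$. By (5.2) and (5.4), $V_{n+1}\le(1-c)V_n+C$ for large $n$. So $(V_n)$ is bounded, whence $|\beta_n|\le C\alpha_n$ and $|\bar z_n|\le C\chi_n$.

(4) *The oscillation persists.* We show that

$$|X_n|^2\ge c\,\alpha_n\qquad\text{for all large }n. \tag{5.5}$$

Let $s:=q-p\ne0$, so that $\langle-p,s\rangle\ge|s|^2$. Take the inner product of the second equation in (5.3) with $s$. Using (5.2), (5.4) and $|z_n|\le|\bar z_n|+|\Delta_n|+C\alpha_n$, we obtain

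$$|s|^2\alpha_n\le t^{-1}\langle y_{n+1}-y_n,s\rangle+V_n-V_{n+1}+C(\alpha_n+a_n)\chi_n+C\alpha_n^2 .$$

Let $J$ be an interval on which $a_n\le\alpha_n$, with first element $m$. For large $m$, summation gives

$$\sum_{n\in J}\alpha_n\le C+C\alpha_m\sum_{n\in J}\chi_n .$$

On $J$ we have $\psi_n=\chi_n-a_n$, so (5.1) gives $\ell_{n+1}-\ell_n\ge\frac\delta2\chi_n-C\alpha_n$. Since $\alpha_m\to0$, there is $n_0$ such that

$$\sum_{n\in J}(\ell_{n+1}-\ell_n)\ge-C\qquad\text{for all such }J\text{ with }m\ge n_0 .$$

Now let $n\ge n_0$. If $a_n>\alpha_n$, then (5.5) is immediate. Otherwise let $m\ge n_0$ be the least index such that $a_j\le\alpha_j$ for $m\le j\le n$. Then $|X_n|\ge c|X_m|$. Either $m=n_0$, or

$$|X_m|^2\ge c|X_{m-1}|^2\ge c'a_{m-1}>c'\alpha_{m-1}\ge c'\alpha_n$$

with a constant $c'>0$. In both cases (5.5) follows.

(5) *Convergence.* Put $\Lambda_n:=\max\{0,-\ell_n\}$ and $W_n:=V_n+\sqrt{\alpha_n}\,\Lambda_n$. By (5.5), $W_n-V_n\to0$. Since $(\alpha_n)$ is non-increasing, (5.2) and (5.4) give

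$$W_{n+1}-W_n\le-\tau a_n\chi_n^2-c|\Delta_n|^2+C\alpha_n+\sqrt{\alpha_n}\,(\Lambda_{n+1}-\Lambda_n). \tag{5.6}$$

The increments of $(\ell_n)$ are bounded, so the right side is at most $C\sqrt{\alpha_n}$.

Fix $\varepsilon_0>0$, and consider large $n$ with $W_n\ge\varepsilon_0$. For these indices $\max\{\chi_n,|\Delta_n|\}\ge\varepsilon_1$, with $\varepsilon_1>0$ independent of $n$. Choose $\varepsilon_2>0$ so small that $a_n<\varepsilon_2$ implies $\ell_n,\ell_{n+1}<0$ and $\psi_n\ge\chi_n-\varepsilon_1/2$. There are two possibilities.

- If $\chi_n\ge\varepsilon_1$ and $a_n<\varepsilon_2$, then (5.1) gives $\Lambda_{n+1}-\Lambda_n\le-\delta\varepsilon_1/4+C\alpha_n$.
- Otherwise $\tau a_n\chi_n^2+c|\Delta_n|^2$ is at least a fixed positive number.

In both cases (5.6) gives $W_{n+1}\le W_n-c_0\sqrt{\alpha_n}$ for large $n$, with $c_0=c_0(\varepsilon_0)>0$. Since $\sum\sqrt{\alpha_n}=\infty$ and the upward increments tend to zero, $\limsup W_n\le\varepsilon_0$. Thus $V_n\to0$, and so $z_n\to0$ and $\chi_n\to0$.

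Finally, $\psi_n\le\chi_n-a_n$. By (5.1), for each $\varepsilon_0>0$, the number $\ell_n$ decreases by a fixed amount at every large $n$ with $|X_n|\ge\varepsilon_0$. Its increments are bounded, so $\limsup|X_n|\le C\varepsilon_0$ with $C$ independent of $\varepsilon_0$. Hence $X_n\to0$. Since $|X_n'|\le R^*|X_n|$, we get $u_n\to0$, and $x_n\to p$. □

**Remark 5.1.** Take $S=[0,1]\times\{(0,0)\}\subset\mathbb R^3$ and $p=(1,0,0)$. The origin is itself a solution, and the regularization pulls towards it at every step. Yet, with the parameters of Theorem 5.1, every orbit with $x_0=x_1$ off the first axis converges to the solution of largest norm. The map $(1-w)I+wT$ is firmly nonexpansive, hence the resolvent of a maximal monotone operator with zero set $S$ [3, Chapter 23]. So the example also applies to the regularized inertial proximal point method with constant step.

**Remark 5.2.** Theorem 3.3 assumes strong convergence, and above $1/3$ this assumption cannot be removed, even when $S$ is a disc in $\mathbb C$. For large $R$, the sequence $x_n=Re^{in\omega}$ eventually satisfies (2.1), with any $p\in S$, and $|r_n|$ stays away from zero. Put $\mathcal T_nv_n:=v_n'$ and $\mathcal T_n:=P_S$ elsewhere, and treat the first indices as in Lemma 4.1. This gives a divergent $\theta$-orbit.

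**Remark 5.3.** Like the bound $1/3$ in [8], our thresholds are uniform over the range (H2). The examples choose $w$ according to $\theta$, and we do not determine the thresholds for a prescribed $w$. Nor do we describe $L_\theta(S)$ for $1/3<\theta\le1/2$ when $S$ has codimension one and empty relative interior.
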